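# Minimax rates for the covariate density under covariate-dependent left truncation

Claude

*Autonomous unpublished manuscript*

**Abstract**

With left truncated data, the regression function $m$ is commonly estimated as a ratio $h/v$, where $v$ is the covariate density. If the truncation variable is independent of the covariate and the response, nonlinear wavelet estimators of piecewise $C^r$ curves $h$ and $v$ have mean integrated squared error (MISE) of order $n^{-2r/(2r+1)}$. We determine how far this extends when the truncation variable is only conditionally independent of the response. Our model has bounded responses and bounded truncation weights. The conditional truncation law is Hölder of order $s\le1$ in the covariate, and its upper tail is at most linear. The conditional survival function is of polynomial order $\gamma\ge0$ at the last entry time. In this model the minimax MISE for $v$ and for $h$ is $O(n^{-2r/(2r+1)})$ if and only if $\gamma<1$ and $1/s+\gamma\le2+1/r$, whereas $m$ always keeps that rate. We also find the minimax exponent for all $(r,s,\gamma)$. The lower bounds hold for independent data. A non-adaptive thresholding estimator attains them under geometric α-mixing and a variance bound, up to constants if $\gamma<1$ and up to a logarithmic factor in general.

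**Key words and phrases:** Covariate density; dependent truncation; minimax lower bound; moment matching; nonlinear multiresolution estimator; α-mixing sequence

**AMS subject classifications:** 62G07; 62G20; 62C20; 62N02.

## 1 Introduction

Hall and Patil (1995) showed that a thresholded wavelet density estimator has MISE of order $n^{-2r/(2r+1)}$ even if the density is only piecewise $r$ times differentiable. De Uña-Álvarez, Liang and Rodríguez-Casal (2010) carried this over to left truncated, α-mixing data. There a covariate $X$, a lifetime $Y$ and an entry time $T$ are recorded only if $Y\ge T$. Using the weights of Ould-Saïd and Lemdani (2006), they estimated the density $v$ of $X$ and the function $h=mv$, where $m(x)=\mathbb E[Y|X=x]$, at the complete-data rate. They then took the ratio to estimate $m$. Their results assume that $T$ is independent of $(X,Y)$.

Entry times, however, often depend on covariates. The natural weaker assumption is

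$$T\text{ and }Y\text{ are conditionally independent given }X.\tag{1.1}$$

Iglesias-Pérez and González-Manteiga (1999) estimated conditional distributions in this setting. For marginal quantities, Vakulenko-Lagun et al. (2022) proposed inverse weighting. Wang, Ying and Xu (2024) obtained efficient, doubly robust estimators of scalar parameters, under an overlap condition and a product-rate condition on the nuisance estimators. We know of no minimax result for $v$ or $h$ under (1.1).

This paper supplies one. As in de Uña-Álvarez et al. (2010), the law of $Y$ given $X=x$ need not be continuous in $x$: only $v$ and $h$ are piecewise smooth. The law of $T$ given $X=x$, which is constant in their paper, is allowed to be Hölder of order $s\in(0,1]$. Responses and truncation weights remain bounded. An index $\gamma\ge0$ measures how rarely a lifetime outlasts the latest entry times; Section 3 gives the precise conditions. Put $R=2+1/r$ and $S=1/s$, so that the complete-data rate is $n^{-2/R}$. We prove that the minimax MISE for $v$ and for $h$ is of order $n^{-2/\nu}$, up to a logarithmic factor in some cases with $\gamma\ge1$, where

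$$\nu=\begin{cases}R+(\gamma-1)_+ &\text{if } S\le R-\min(\gamma,1)\quad\text{(region I)},\\[3pt] \dfrac{\gamma(R+\gamma)+S}{1+\gamma}&\text{if }\gamma>1\text{ and }R-1<S<R+\gamma\quad\text{(region II)},\\[8pt] \dfrac{R+S+\gamma}{2}&\text{otherwise}\quad\text{(region III)}.\end{cases}\tag{1.2}$$

The minimax MISE for $m$ stays of order $n^{-2/R}$ throughout. Thus the ratio can be much easier to estimate than either of its terms.

For $\gamma=0$, (1.2) coincides with the exponent that Kennedy et al. (2024) found for conditional average treatment effects, in dimension one and with average nuisance smoothness $s/2$. See Liu and Neykov (2026) for global loss in that problem, and Hou and Li (2026) for rough designs. The construction of Kennedy et al. uses a covariate density with holes, which is not available here because that density is the smooth target. The joint dependence of (1.2) on $s$ and $\gamma$, and region II in particular, appear to be new.

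Several of our tools come from earlier work. Mixtures with locally correlated nuisance functions go back to Robins et al. (2009). Close pairs of design points and moment matching are used by Shen et al. (2020), and moment-matched Poisson mixtures by Wu and Yang (2019). Our estimating equation is a local form of the capture–recapture identity (Sekar and Deming, 1949), with bias corrections in the spirit of Robins et al. (2008). The thresholding step resembles the nonlinear pyramids of Donoho and Yu (2000) and uses a metric median as in Hsu and Sabato (2016).

Section 2 defines the estimators. Section 3 states the results and Section 4 proves them. Three auxiliary lemmas are proved in the Appendix.

## 2 Notations and Estimators

Let $(X,Y,T)$ satisfy (1.1) and take values in $[0,1]\times[1,3]\times[0,2]$. Let $F(\cdot|x)$ and $G(\cdot|x)$ be the conditional distribution functions of $Y$ and $T$, each continuous for fixed $x$. We use the same letters for the corresponding measures. Put $\theta=\mathbb P(Y\ge T)$ and $w=v/\theta$.

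The observations $Z_i=(X_i,Y_i,T_i)$, $1\le i\le n$, come from a stationary sequence whose marginal is the law of $(X,Y,T)$ given $Y\ge T$. The symbols $P$ and $E$ refer to this sequence. Its mixing coefficient $\alpha(l)$ is the supremum of $|P(A\cap B)-P(A)P(B)|$ over $j$, $A\in\sigma(Z_i,i\le j)$ and $B\in\sigma(Z_i,i\ge j+l)$. Unless stated otherwise, $\|\cdot\|$ is the $L_2$ norm on $[0,1]$, and $\|\cdot\|_I$ is the one on an interval $I$.

Let $t_l=2-2^{-l}$, $G_l(x)=G(t_l|x)$ and $\bar F_l(x)=1-F(t_l|x)$. On the events $\{T\le1\}$, $\{T\le1,Y>t_l\}$ and $\{t_j<T\le t_l<Y\}$, the observed covariate has the respective sub-densities

$$u=wG_0,\qquad b_l=wG_0\bar F_l,\qquad d_{jl}=w(G_l-G_j)\bar F_l.$$

Hence, for $0\le\ell\le L$,

$$wG_L\,b_L=uH\,b_L+u\,d_{\ell L},\qquad H=\frac{G_\ell}{G_0}=1+\sum_{l=1}^{\ell}\frac{d_{l-1,l}}{b_l}.\tag{2.1}$$

For large $L$ we have $G_L\approx1$, and (2.1) becomes a linear equation for $w$ with a possibly very irregular weight $b_L$. We solve it locally among polynomials. The smoothing parameters are $\ell$, $L$, three powers of two $p,Q,k$, and a threshold $\delta$. With $K$ and $\gamma$ as in Section 3, put $\beta_l=K^32^{-l\gamma}$ and $J=\lceil K^6\log n\rceil$.

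*Local estimators.* Take $16r+1$ stretches of $n_0=\lfloor n/(32r+2)\rfloor$ consecutive observations, separated by gaps of length $n_0$. Within a stretch take $J+4$ blocks. The $i$-th block has length $\lfloor n_0/(4i^2)\rfloor$ and is followed by a gap of the same length.

Let $I$ be a dyadic interval with $1/Q\le|I|\le1/p$, and put $k_I=\max(k,1/|I|)$. From blocks 1, 2 and 3 form histogram estimators $\hat u$, $\hat b$ and $\hat d$ of $u$, $b_L$ and $d_{\ell L}$, with bin width $1/k_I$. With bin width $1/k$, form histogram estimators $\hat d_l$ of $d_{l-1,l}$ from block 4, and $\hat b_l^{(i)}$ of $b_l$ from block $4+i$. Set

$$\hat\iota_l=\frac1{\beta_l}\sum_{j=0}^{J}\prod_{i=1}^{j}\Big(1-\frac{\hat b_l^{(i)}}{\beta_l}\Big),\qquad \hat H=1+\sum_{l=1}^{\ell}\hat d_l\hat\iota_l,\qquad\tilde w=\hat u\hat H.$$

Let $\Pi$ be the orthogonal projection of $L_2(I)$ onto the polynomials of degree less than $r$. Let $\hat M$ be the operator $\varphi\mapsto\Pi(\hat b\varphi)$ on these polynomials. Let $\Omega_I$ be the event that $n\beta_L|I|\ge1$ and all eigenvalues of $\hat M$ are at least $\beta_L/(2K^6)$. Define

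$$\hat P_I=\hat M^{-1}\Pi(\tilde w\hat b+\hat u\hat d)\ \text{ on }\Omega_I,\qquad \hat P_I=\Pi\tilde w\ \text{ otherwise},\tag{2.2}$$

and clip its values to $[1/K,K^2]$.

*Thresholding.* The stretches give $16r+1$ versions of $\hat P_I$. For each version, find the smallest closed $L_2(I)$-ball centred at it that contains more than half of the versions. Let $\tilde P_I$ be a version with the least radius, extended by zero outside $I$. If $I',I''$ are the halves of $I$, define the detail $\mathcal D_I=\tilde P_{I'}+\tilde P_{I''}-\tilde P_I$. Put

$$\hat w=\sum_{|I|=1/p}\tilde P_I+\sum_{1/Q<|I|\le1/p}\mathcal D_I\,\mathbf 1(\|\mathcal D_I\|>\delta),\tag{2.3}$$

clipped in the same way, and let $\hat v=\hat w/\int\hat w$.

For $m$ we use (2.3) with a different local estimator. Let $\varphi$ be a vector of orthonormal polynomials spanning the range of $\Pi$. Keep only the observations of the stretch with $T_i\le1$ and $X_i\in I$. If all eigenvalues of $n_0^{-1}\sum\varphi(X_i)\varphi(X_i)^\top$ are at least $1/(2K^2)$, let $\hat P_I$ be the least squares fit of $Y_i$ on $\varphi(X_i)$. Otherwise let $\hat P_I=1$. Clipping is now to $[1,3]$. This defines $\hat m$, and we put $\hat h=\hat m\hat v$.

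## 3 Main Results

Fix integers $r\ge1$ and $D\ge0$, and numbers $s\in(0,1]$, $\gamma\ge0$ and $K>1$. The positive constants $C,c$ depend only on these five quantities, and $n$ is sufficiently large. Let $\mathcal P$ be the class of models as in Section 2 that satisfy the following conditions.

(A1) $v\ge1/K$. Outside a set of at most $D$ exceptional points, $v$ and $h$ are $r$ times continuously differentiable, with derivatives of orders $0,\dots,r$ bounded by $K$.

(A2) For all $x\in[0,1]$ and $0<t\le1$,
$$G(1|x)\ge1/K,\qquad 1-G(2-t|x)\le Kt,\qquad t^\gamma/K\le1-F(2-t|x)\le Kt^\gamma.$$

(A3) $\|G(\cdot|x)-G(\cdot|x')\|_{TV}\le K|x-x'|^s$ for all $x,x'\in[0,1]$.

(A4) For all $l\ge1$, $\alpha(l)\le Ke^{-l/K}$ and $\mathrm{Var}\big(\sum_{i=1}^l\varphi(Z_i)\big)\le Kl\,E\varphi^2(Z_1)$ for every bounded measurable $\varphi$.

**Remark 3.1** (a) Write $a_G,b_G$ and $a_F,b_F$ for the endpoints of the supports of $T$ and $Y$. Condition (A2) implies the assumption $a_G<a_F$, $b_G\le b_F<\infty$ of de Uña-Álvarez et al. (2010). It also bounds the weights $1/G(Y|X)$ by $K$. For $\gamma=0$ it implies the overlap condition of Wang et al. (2024), while $\gamma>0$ admits $b_G=b_F$.

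(b) With a suitable $K$, (A4) holds for independent, finitely dependent and geometrically ρ-mixing sequences. It asks for faster mixing than the polynomial rate in de Uña-Álvarez et al. (2010). The lower bounds are unaffected by this, since they use independent data.

For $f\in\{v,h,m\}$ let $\mathcal R_n(f)=\inf_{\hat f}\sup_{\mathcal P}E\|\hat f-f\|^2$, the infimum being over all estimators.

**Theorem 3.1** *There is $K_0=K_0(r,s,\gamma)$ such that, for $K\ge K_0$:*

*(i) $\mathcal R_n(v)\ge cn^{-2/\nu}$ and $\mathcal R_n(h)\ge cn^{-2/\nu}$, with $\nu$ as in (1.2).*

*(ii) If $\gamma=1$ and $S\le R-1$, both risks are at least $c(n^{-1}\log n)^{2/R}$.*

*(iii) $\mathcal R_n(m)\ge cn^{-2/R}$.*

*These bounds already hold for independent observations and $D=0$. Parts (i) and (ii) hold even if $m$ is a known constant.*

Call the parameters *critical* if $\gamma=1$ and $S<R+1$, or if $\gamma>1$ and $R-1\le S<R+\gamma$. Put

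$$\epsilon=\begin{cases}(n/\log^3n)^{-1/\nu}&\text{for critical parameters},\\ n^{-1/\nu}&\text{otherwise},\end{cases}\qquad a=(R+\gamma-\nu)_+.\tag{3.1}$$

Let $p,Q,k,2^L$ be the least powers of two not smaller than $\epsilon^{-1/r},\epsilon^{-2},\epsilon^{-S},\epsilon^{-1}$, respectively. Let $\ell=\lfloor aL\rfloor$ and $\delta^2=\epsilon^{2+1/(2r)}$. For $\hat m$, define $p,Q,\delta$ in the same way from $\epsilon=n^{-1/R}$.

**Theorem 3.2** *With these smoothing parameters, uniformly over $\mathcal P$:*

*(i) $E\|\hat v-v\|^2+E\|\hat h-h\|^2\le C\epsilon^2$, with $\epsilon$ as in (3.1).*

*(ii) $E\|\hat m-m\|^2\le Cn^{-2/R}$. This part needs only (A1), (A4) and $G(1|x)\ge1/K$.*

We always have $\nu\ge R$, with equality exactly when $\gamma\le1$ and $S+\gamma\le R$. The two theorems therefore give the following.

**Corollary 3.1** *Let $K\ge K_0$. Then $\mathcal R_n(m)\asymp n^{-2r/(2r+1)}$. Each of $\mathcal R_n(v)$ and $\mathcal R_n(h)$ is $O(n^{-2r/(2r+1)})$ if and only if*
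$$\gamma<1\qquad\text{and}\qquad\frac1s+\gamma\le2+\frac1r.$$
*For non-critical parameters, and in particular whenever $\gamma<1$, both are of exact order $n^{-2/\nu}$.*

**Remark 3.2** (a) For $\gamma=0$ the threshold is $s\ge r/(2r+1)$. Thus Hölder continuity of order $1/2$ suffices for every $r$. On the other hand, the exponent $2/\nu$ tends to zero as $s\to0$, although the weights are bounded.

(b) The loss is not caused by the tails alone. If $T$ is independent of $(X,Y)$, the covariates with $T_i\le1$ have density $v$, whatever $\gamma$ is. Yet in the examples proving Theorem 3.1(i)–(ii), all the laws $G(\cdot|x)$ are close to one another: their total variation distance is at most of the order of the square root of the risk bound.

(c) A bounded number of discontinuities does not change the exponent, nor the order of the risk in the non-critical cases.

(d) The estimators use $r,s,\gamma,K$ and the points 1 and 2 in (A2). We do not address adaptation, or the exact power of $\log n$ in the critical cases.

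## 4 Proofs of Main Results

**Proof of Theorem 3.1.** In this proof $\epsilon=c_0n^{-1/\nu}$ unless stated otherwise. The small constant $c_0\le1$ is chosen last, and the constants $C$ do not depend on it. Let $d_H(P,P')^2=\int(\sqrt{dP}-\sqrt{dP'})^2$.

*Step 1. Reduction.* We specify a model by $F(dy|x)$ and a finite measure $\Theta(dt|x)$ of total mass $\omega(x)$, setting $G=\Theta/\omega$ and $v=\omega/\int\omega$. The law of one observation is then the normalization of

$$\mu=dx\,\Theta(dt|x)\,F(dy|x)\,\mathbf 1(y\ge t).$$

In all our examples $\mu$ has mass at least $1/2$. A Poisson process with intensity $4n\mu$ therefore supplies $n$ independent observations, except with probability $e^{-cn}$. Estimators may be assumed bounded, so it suffices to prove the bounds for this Poisson experiment.

Let $p=\lfloor\epsilon^{-1/r}\rfloor$. For $\sigma\in\{0,1\}^p$ we shall construct a mixture $P_\sigma$ of such Poisson laws. Every component will satisfy (A1)–(A3) with $D=0$, and

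$$v=1+c_n\epsilon g_\sigma+O(\epsilon^2),\qquad g_\sigma=\sum_{i=0}^{p-1}\sigma_ig_i.\tag{4.1}$$

Here $c_n\asymp1$ is common to all hypotheses, $g_i$ is supported in $[i/p,(i+1)/p]$, and $\|g_i\|^2\ge c/p$. Suppose that

$$d_H(P_\sigma,P_{\sigma'})\le1/2\quad\text{whenever }\sigma,\sigma'\text{ differ in one coordinate}.\tag{4.2}$$

By Assouad's lemma (Tsybakov, 2009, Theorem 2.12), every estimator of $\sigma$ then has expected Hamming loss at least $p/4$ for some $\sigma$. Apply this to the $\sigma$ for which $1+c_n\epsilon g_\sigma$ is nearest to a given estimator of $v$. It follows that $\mathcal R_n(v)\ge c\epsilon^2$. All hypotheses will share one constant regression function $m\ge1$, so the same bound follows for $h=mv$.

Fix a nonzero $C^\infty$ function $\psi$, supported in $[1/4,3/4]$, odd about $1/2$, with $|\psi|\le1$. Put $\psi_\sigma(x)=\sum_i\sigma_i\psi(px-i)$. Let $\mathsf U$ be the uniform law on $[0,1]$ and $\mathsf U_t$ the uniform law on $[2-2t,2-t]$. Let $F_1$ and $F_2$ be uniform on $[1,1.1]$ and $[1.3,1.4]$. For $\gamma>0$ let $F^0$ be the law of $2-\xi^{1/\gamma}/2$ with $\xi\sim\mathsf U$. For $\gamma=0$ let $F^0$ be uniform on $[2,3]$. In both cases $1-F^0(2-t)\asymp t^\gamma$ on $(0,1]$.

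*Step 2. Region I, and parts (ii) and (iii).* Put

$$\Lambda=\int_\epsilon^1t^{-\gamma}dt,\qquad\chi(t)=2^{-\gamma-1}\Lambda^{-1}t^{-\gamma}\mathbf 1(t>\epsilon).$$

Since $\Lambda\ge2^{-\gamma}\epsilon^{1-\gamma}$, we have $\epsilon\chi\le1/2$. Take $F(\cdot|x)=F^0$ and

$$\Theta(dt|x)=\mathsf U(dt)+\{1+\epsilon\psi_\sigma(x)\chi(2-t)\}\mathbf 1(1<t<2)\,dt.$$

Then $\omega=2+2^{-\gamma-1}\epsilon\psi_\sigma$, which gives (4.1). Because $\epsilon p^r\le1$, (A1)–(A3) hold for large $K$.

The Hellinger distance between Poisson laws is at most that between their intensities. So, for neighbouring $\sigma,\sigma'$,

$$d_H^2(P_\sigma,P_{\sigma'})\le\frac{Cn\epsilon^2}{p}\int_0^1\chi^2(t)t^\gamma dt\le\frac{Cn\epsilon^R}{\Lambda}.$$

We have $\Lambda\ge c\epsilon^{-(\gamma-1)_+}$, so (4.2) holds in region I for small $c_0$. If $\gamma=1$, then $\Lambda=\log(1/\epsilon)$ and we may take $\epsilon=c_0(n^{-1}\log n)^{1/R}$. This proves (ii).

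For (iii), take $\epsilon=c_0n^{-1/R}$, $\Theta=\mathsf U$ and
$$F(\cdot|x)=(F_1+F_2+F^0)/3+\epsilon\psi_\sigma(x)(F_2-F_1).$$
Then $m$ is a constant plus $0.3\,\epsilon\psi_\sigma$, and neighbours satisfy $d_H^2\le Cn\epsilon^R$. The argument of Step 1 applies to $m$.

*Step 3. The mixtures for regions II and III.* In both regions $S>R-1>1/r$. Hence $k=p\lfloor\epsilon^{-S}/p\rfloor$ satisfies $k\asymp\epsilon^{-S}$ and $k/p\to\infty$.

Let $N_j(x)=N(kx-j)$, $j\in\mathbb Z$, where $N$ is the centred cardinal B-spline of order $2r+2$. These functions are nonnegative and sum to one, and $N_j$ vanishes outside $I_j=[(j-r-1)/k,(j+r+1)/k)$. For $l\le r$, the $l$-th derivative of a linear combination of the $N_j$ is continuous. It is bounded by $k^l$ times the largest absolute $l$-th difference of the coefficients.

Take the laws $\pi_0,\pi_1$ and the shift $\tau$ from Lemma 5.1, with $(1+\eta_0)^{2r+2}=1.01$. The order $q=q(r,s,\gamma)$ is chosen in Step 4. Put $c_j=\psi_{(1,\dots,1)}(j/k)$. Put $e_j=\sigma_{\lfloor jp/k\rfloor}$ for $0\le j<k$, and $e_j=0$ otherwise. Draw $(\zeta_j,W_j)\sim\pi_{e_j}$ independently and define

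$$\zeta(x)=\sum_jc_j\zeta_jN_j(x),\qquad g(x)=\tau\sum_jc_je_jN_j(x),\qquad W(x)=\prod_{j:\,x\in I_j}W_j.$$

Both $\zeta$ and $g$ are bounded by 1 and are $Ck$-Lipschitz, and $1\le W\le1.01$. Since $c_je_j=\psi_\sigma(j/k)$,

$$\int g=0,\qquad\sup|g-\tau\psi_\sigma|\le Cp/k,\qquad|g^{(l)}|\le Cp^l\quad(l\le r).\tag{4.3}$$

For large $n$, $g$ has the form of $g_\sigma$ required in (4.1).

We next define the lifetime laws. Let $z=\epsilon^a$ in region II, where $a=(R+\gamma-S)/(1+\gamma)\in(0,1)$. Let $z=\epsilon$ in region III. Let $F^1$ be the image of $F^0$ under the map that sends $2-t$ to $2-t/2$ for $t\in(\epsilon,2\epsilon]\cup(z,2z]$ and fixes all other points. Put $F_*=(F_1+F_2+F^1)/3$. Then $1-F_*(2-t)\asymp t^\gamma$, and $F_*$ gives no mass to the supports of $\mathsf U_\epsilon$ and $\mathsf U_z$.

Let $f_*=1-F_*(2-\epsilon)\asymp\epsilon^\gamma$, and let $F_3$ be $F_*$ conditioned on $(2-\epsilon,3]$. Choose $\kappa_1,\kappa_2$ so that $\Delta=F_3-\kappa_1F_1-\kappa_2F_2$ has zero mass and zero first moment. Then $|\kappa_i|\le7$, so $f_*|\Delta|\le21F_*$. With $\Delta_0=F_*-f_*\Delta$, set

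$$F(\cdot|x)=\Delta_0+f(x)\Delta.$$

Below we always have $|f/f_*-1|\le1/42$. Hence $F(\cdot|x)$ is a probability measure between $F_*/2$ and $3F_*/2$, with the same mean as $F_*$.

In region III take

$$u_0=e^{-\epsilon(2+\zeta-g)},\qquad\rho=e^{\epsilon(2+\zeta)}-1,\qquad\Theta=u_0(\mathsf U+\rho\,\mathsf U_\epsilon),\qquad f=f_*W/u_0.$$

Then $\omega=e^{\epsilon g}$, and

$$\frac{\mu}{dx}=u_0\,\mathsf U\otimes\Delta_0+f_*W\{\mathsf U\otimes\Delta+\rho\,\mathsf U_\epsilon\otimes F_3\}.\tag{4.4}$$

In region II take

$$u_1=z-\epsilon(\zeta-g),\qquad u_2=\epsilon(2+\zeta),\qquad\Theta=\mathsf U+u_1\mathsf U_z+u_2\mathsf U_\epsilon,\qquad f=f_*W.$$

Then $u_1\asymp z$ and $\omega=1+z+2\epsilon+\epsilon g$. With $\Delta_0^z$ the restriction of $\Delta_0$ to $(2-z,3]$,

$$\begin{aligned}\frac{\mu}{dx}={}&\{\mathsf U\otimes\Delta_0+u_1\mathsf U_z\otimes\Delta_0^z\}+f_*W\{\mathsf U\otimes\Delta+(z\mathsf U_z+u_2\mathsf U_\epsilon)\otimes F_3\}\\&+f_*W(u_1-z)\,\mathsf U_z\otimes F_3.\end{aligned}\tag{4.5}$$

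In both cases $\omega$ is not random, and (4.3) gives (A1) and (4.1). The measure $\Theta$ gives weight $O(t)$ to each $\mathsf U_t$ that appears in it, so (A2) holds. Condition (A3) follows from

$$\|G(\cdot|x)-G(\cdot|x')\|_{TV}\le C\epsilon\min(1,k|x-x'|)\le C|x-x'|^s.$$

Let $P_\sigma$ be the resulting mixture of Poisson laws.

*Step 4. Verification of (4.2).* The construction defines a nonnegative intensity for every sequence $e_j\in\{0,1\}$. To pass from $\sigma$ to a neighbour, we switch $k/p$ of the $e_j$. We do this in $2r+2$ stages, one for each residue class of $j$ modulo $2r+2$.

At each stage, condition on the variables at all sites that are not being switched; their law is the same before and after the stage. The switched sites have disjoint intervals $I_j$. The restrictions of the process to the sets $\{x\in I_j\}$ and to the remainder are conditionally independent, and the last restriction does not change in law. Let $d_*$ bound the conditional Hellinger distance on a single $I_j$. Convexity and subadditivity of $d_H^2$, followed by the triangle inequality over the stages, give

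$$d_H^2(P_\sigma,P_{\sigma'})\le C(k/p)\,d_*^2.\tag{4.6}$$

Fix a switched site $j$. Let $\mu^0$ be the intensity $4n\mu$ on $\{x\in I_j\}$ when $e_j=0$ and $(\zeta_j,W_j)$ is a fixed atom of $\pi_0$. The first term of (4.4) or (4.5) depends on this site only through $\zeta_j-e_j\tau$. The second is $W_j$ times a function of $\zeta_j$, and does not involve $e_j$. Subtract from each term its value at the atom, multiply by $4n$, and take densities with respect to $\mu^0$. This gives the decomposition required in Lemma 5.2.

Put $\lambda=n/k$. We use $F(\cdot|x)\asymp F_*$, $|\Delta_0|\le22F_*$ and $\int(f_*\,d\Delta/dF_*)^2dF_*\le Cf_*$. In both regions they show that we may take $\eta_2^2=C\lambda\epsilon^\gamma$ in Lemma 5.2. We put $\eta=\max(\eta_1,\eta_2,\epsilon)$.

In region III there is no third term, so $\eta_3=0$. For $l\ge1$, the $l$-th derivative of $u_0$ with respect to $\zeta_j-e_j\tau$ is $O(\epsilon^l)$. Hence $\eta_1^2=C\lambda\epsilon^2$, and

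$$(k/p)\,\eta_1^2\eta_2^2\le Cn^2\epsilon^{R+S+\gamma}=Cc_0^{2\nu}.\tag{4.7}$$

Moreover $\lambda\le C\epsilon^{S-\nu}$ and $\nu<S+\min(\gamma,2)$. Indeed, $S+\gamma>R$ throughout this region, and $\nu\le S$ there when $\gamma>1$.

In region II the first term is affine in $\zeta_j-e_j\tau$. Its relative change and its relative slope are $O(\epsilon/z)$, and they vanish outside a set of $\mu^0$-mass $O(\lambda z^{1+\gamma})$. The relative change of the third term is $O(\epsilon/z)$, on a set of mass $O(\lambda z\epsilon^\gamma)$. Thus

$$\eta_1^2=C\lambda\epsilon^2z^{\gamma-1},\qquad\eta_3^2=C\lambda\epsilon^{2+\gamma}/z.$$

Here $\nu=S+\gamma a=R+\gamma-a$, so $\lambda z^\gamma\le C$. Consequently $\eta_1^2\le C\epsilon^2/z$, $\eta_2^2\le C(\epsilon/z)^\gamma$, $\eta_3\to0$, and

$$(k/p)(\eta_1^2\eta_2^2+\eta_3^2)\le Cn\epsilon^{R+\gamma-a}=Cc_0^\nu.\tag{4.8}$$

In both regions we have found that $\eta\le C\epsilon^b$ for some $b=b(r,s,\gamma)>0$. Choose $q$ with $2b(q+1)>S$, so that $k\eta^{2q+2}\to0$. Lemma 5.2 and (4.6)–(4.8) give $d_H^2(P_\sigma,P_{\sigma'})\le Cc_0^\nu+o(1)$. Hence (4.2) holds for small $c_0$. ■

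**Proof of Theorem 3.2.** Now $\epsilon$ and the smoothing parameters are those of Section 3. By (A1) and (A2), $1/K\le w\le K^2$ and

$$K^{-6}\beta_l\le b_l\le\beta_l,\qquad d_{jl}\le C2^{-j}\beta_l.\tag{4.9}$$

Call a dyadic interval *regular* if its interior contains no exceptional point. Steps 1–3 show that

$$E\|\hat P_I-w\|_I^2\le C\epsilon^R\quad\text{for all regular }I\text{ with }1/Q\le|I|\le1/p.\tag{4.10}$$

*Step 1. The smoothing parameters.* The value of $a$ is $\min(\gamma,1)$ in region I, $(R+\gamma-S)/(1+\gamma)$ in region II, and $(R+\gamma-S)_+/2$ in region III. Substitution shows that $0\le a\le1$ and

$$\nu\ge R+\gamma-a,\qquad\nu\ge R+a(\gamma-1)_+,\qquad2\nu\ge R+S+\gamma+a(\gamma-1)_+.$$

It also shows that $\nu\ge S+\gamma a$ whenever $a>0$, with strict inequality for non-critical parameters.

Put $z=2^{-\ell}\asymp\epsilon^a$ and $V=(\sum_{l=0}^\ell2^{l(\gamma-1)/2})^2$. Then $V\le Cz^{-(\gamma-1)_+}$, unless $\gamma=1$ and $a>0$. That case is critical and has $V\le C\log^2n$. Since $\beta_L\asymp\epsilon^\gamma$, we obtain in all cases

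$$\frac z{n\beta_L}+\frac Vn+\frac{kV}{n^2\beta_L}\le C\epsilon^R,\qquad\text{and}\qquad\frac{nz^\gamma}k\ge c\log^3n\ \text{ if }\ell\ge1.\tag{4.11}$$

*Step 2. The estimator $\hat H$.* Let $E'$ denote expectation when the blocks are made independent, each keeping its own law. The functionals $\mathcal V$ and $\mathcal M$ of Lemma 5.3 are computed under $E'$. By (A4), a histogram of a sub-density $f$ from a block of length $n'$ satisfies $\mathcal V\le K\sup f/n'$.

Write $\bar b_l$ and $\bar d_{jl}$ for bin averages. The ratio $\bar d_{jl}/\bar b_l$ is a weighted average of $(G_l-G_j)/G_0$ over the bin, with weight $b_l/\bar b_l\le K^6$. All bins have width at most $1/k$, and the intervals $(t_{l-1},t_l]$ are disjoint. So (A3) gives, at every $x$,

$$\sum_{l=1}^\ell\Big|\frac{\bar d_{l-1,l}}{\bar b_l}-\frac{G_l-G_{l-1}}{G_0}\Big|+\Big|\frac{\bar d_{\ell L}}{\bar b_L}-\frac{G_L-G_\ell}{G_0}\Big|\le Ck^{-s}\le C\epsilon.\tag{4.12}$$

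Let $1\le l\le\ell$. By (4.9) and the choice of $J$,

$$E'\hat\iota_l=\{1-(1-\bar b_l/\beta_l)^{J+1}\}/\bar b_l=(1+O(n^{-1}))/\bar b_l.$$

The factors $\xi_i=1-\hat b_l^{(i)}/\beta_l$ have $\mathcal V(\xi_i)\le Ci^2/(n\beta_l)$. By Lemma 5.3 and (4.11), for some fixed $\kappa<1$,

$$\mathcal M(\xi_i)\le(1-K^{-6})^2+CkJ^2/(nz^\gamma)\le\kappa.$$

Induction with Lemma 5.3 gives $\mathcal M(\xi_1\cdots\xi_j)\le\kappa^j$ and $\mathcal V(\xi_1\cdots\xi_j)\le Cj^3\kappa^j/(n\beta_l)$. Summing square roots over $j$, we find $\mathcal M(\hat\iota_l)\le C\beta_l^{-2}$ and $\mathcal V(\hat\iota_l)\le C/(n\beta_l^3)$. Lemma 5.3 and (4.9) then give $\mathcal V(\hat d_l\hat\iota_l)\le C2^{l(\gamma-1)}/n$. Together with (4.12), this yields

$$E'\hat H=G_\ell/G_0+O(\epsilon),\qquad\mathcal V(\hat H)\le CV/n,\qquad\mathcal M(\hat H)\le C.\tag{4.13}$$

The last bound uses $V\le Cz^{-\gamma}$ and (4.11). If $\ell=0$, then $\hat H=1$ and (4.13) is trivial.

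*Step 3. Proof of (4.10).* We work on a regular interval $I$ and ignore the clipping, which can only reduce the error. Let $P^*$ be the Taylor polynomial of $w$ of degree $r-1$ at the centre of $I$. Then $|P^*-w|\le C\epsilon$. By (A1) and (A3), $E'\hat u=u+O(\epsilon)$. Therefore

$$E'\tilde w=wG_\ell+O(\epsilon)=P^*+O(z),\qquad\mathcal V(\tilde w)\le CV/n.$$

Put $\Xi=(\tilde w-P^*)\hat b+\hat u\hat d$. On $\Omega_I$ we have $\hat P_I-P^*=\hat M^{-1}\Pi\Xi$. Hence

$$\|\hat P_I-P^*\|_I^2\le C\beta_L^{-2}\|\Pi\Xi\|_I^2\,\mathbf 1(n\beta_L|I|\ge1)+2\|\Pi(\tilde w-E'\tilde w)\|_I^2+Cz^2|I|\,\mathbf 1_{\Omega_I^c}.\tag{4.14}$$

Consider the first term. By (4.12) and (A2),

$$E'\Xi=\bar b_L\{wG_L-P^*+O(\epsilon)\}=O(\epsilon\beta_L).$$

By Lemma 5.3,

$$\mathcal V(\Xi)\le C\Big\{\frac{\beta_L}n\Big(z^2+\frac{k_IV}n\Big)+\frac{\beta_L^2V}n+\frac{z\beta_L}n\Big(1+\frac{k_I}n\Big)\Big\}.$$

When $n\beta_L|I|\ge1$ we have $k_I\le k+n\beta_L$, and (4.11) gives $\beta_L^{-2}\mathcal V(\Xi)\le C\epsilon^R$. Also

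$$E'\|\Pi\Xi\|_I^2\le\|E'\Xi\|_I^2+r\mathcal V(\Xi),\qquad\epsilon^2|I|\le\epsilon^R.$$

So the first term of (4.14) has $E'$-mean at most $C\epsilon^R$. The second has $E'$-mean at most $CV/n\le C\epsilon^R$.

For the third term, note that $E\hat M\ge K^{-6}\beta_L$. In an orthonormal basis, each entry of $\hat M$ has variance at most $C\beta_L/(n|I|)$. Chebyshev's inequality gives $P(\Omega_I^c)\le C/(n\beta_L|I|)$, a bound which is trivial if $n\beta_L|I|<1$. The third term therefore has mean at most $Cz^2/(n\beta_L)\le C\epsilon^R$.

It remains to replace $E'$ by $E$ in the first two terms. Each is a sum of $n^{O(1)}$ products of $J+4$ factors, where the $i$-th factor depends only on block $i$ and is bounded by $n^{O(1)}$. The gaps between blocks exceed $cn/\log^2n$. For bounded variables separated by a gap $l$, one has $|\mathrm{Cov}(\xi,\xi')|\le4\alpha(l)\|\xi\|_\infty\|\xi'\|_\infty$ (Hall and Heyde, 1980, Appendix III). Applying this repeatedly, the two expectations differ by at most $\exp(C\log^2n-cn/\log^2n)=o(\epsilon^R)$. This proves (4.10).

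*Step 4. Thresholding.* Suppose more than half of the versions of $\hat P_I$ lie within distance $t$ of $w$ on $I$. Then the selected ball has radius at most $2t$ and contains one of them, so $\|\tilde P_I-w\|_I\le3t$. By (4.10), Markov's inequality and the mixing between stretches, every regular $I$ satisfies

$$P(\|\tilde P_I-w\|_I>\delta/3)\le C(\epsilon^R/\delta^2)^{8r+1}+Ce^{-cn}\le C\epsilon^4.$$

There are at most $2Q\le C\epsilon^{-2}$ intervals. Thus, outside an event of probability $C\epsilon^2$, all regular intervals have $\|\tilde P_I-w\|_I\le\delta/3$. In that case all their details are discarded in (2.3).

There are at most $D$ irregular intervals at each level, and the parent of an irregular interval is irregular. If all their details were kept, (2.3) would telescope to a sum of $\tilde P_I$ over a partition of $[0,1]$. This partition consists of regular intervals of length $1/p$, at most $2D\log_2Q$ shorter regular intervals, and at most $D$ irregular intervals of length $1/Q$. Discarding some of these details changes the sum by at most $D\delta\log_2Q$ in norm. Hence, outside the event above,

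$$\|\hat w-w\|^2\le2\sum_{|I|=1/p,\ I\text{ regular}}\|\tilde P_I-w\|_I^2+C\delta^2\log^2Q+C/Q.$$

Since $\tilde P_I$ is one of $16r+1$ versions, it also satisfies (4.10). As $\hat w$ is bounded,

$$E\|\hat w-w\|^2\le C(p\epsilon^R+\delta^2\log^2Q+\epsilon^2)\le C\epsilon^2.$$

Finally $v=w/\int w$, and both $w$ and $\hat w$ take values in $[1/K,K^2]$. So $E\|\hat v-v\|^2\le C\epsilon^2$.

*Step 5. The estimators $\hat m$ and $\hat h$.* Take $\epsilon=n^{-1/R}$. By (A1), $m=h/v$ has bounded derivatives up to order $r$ inside each regular $I$. Let $P^*$ be its Taylor polynomial of degree $r-1$ there.

An individual with $T\le1$ is never truncated. By (1.1), the law of $Y_i$ given $X_i=x$ and $T_i\le1$ is therefore $F(\cdot|x)$. By (A4), the vector

$$n_0^{-1}\sum_i\mathbf 1(T_i\le1,X_i\in I)\{Y_i-P^*(X_i)\}\varphi(X_i)$$

has second moment at most $C(\epsilon^2|I|+n^{-1})$. Since $u\ge K^{-2}$, the eigenvalue condition fails with probability at most $C/(n|I|)$. When it fails, the squared error on $I$ is at most $4|I|$. Thus (4.10) holds with $m$ in place of $w$, and Step 4 proves (ii).

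The inequality $|\hat h-h|\le3|\hat v-v|+K|\hat m-m|$, together with $\nu\ge R$, completes the proof of (i). ■

## References

[1] de Uña-Álvarez, J., Liang, H. Y. and Rodríguez-Casal, A. (2010). Nonlinear wavelet estimator of the regression function under left-truncated dependent data. *J. Nonparametr. Statist.* **22**, 319-344.

[2] Donoho, D. L. and Yu, T. P. Y. (2000). Nonlinear pyramid transforms based on median-interpolation. *SIAM J. Math. Anal.* **31**, 1030-1061.

[3] Hall, P. and Heyde, C. C. (1980). *Martingale Limit Theory and its Application.* Academic Press, New York.

[4] Hall, P. and Patil, P. (1995). Formulae for mean integrated squared error of nonlinear wavelet-based density estimators. *Ann. Statist.* **23**, 905-928.

[5] Hou, Y. and Li, Z. (2026). Minimax rates for pointwise CATE estimation: the role of design smoothness. arXiv:2610.18623.

[6] Hsu, D. and Sabato, S. (2016). Loss minimization and parameter estimation with heavy tails. *J. Mach. Learn. Res.* **17**(18), 1-40.

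[7] Iglesias-Pérez, M. C. and González-Manteiga, W. (1999). Strong representation of a generalized product-limit estimator for truncated and censored data with some applications. *J. Nonparametr. Statist.* **10**, 213-244.

[8] Kennedy, E. H., Balakrishnan, S., Robins, J. M. and Wasserman, L. (2024). Minimax rates for heterogeneous causal effect estimation. *Ann. Statist.* **52**, 793-816.

[9] Liu, S. and Neykov, M. (2026). Global minimax rates for heterogeneous treatment effect estimation. arXiv:2610.37496.

[10] Ould-Saïd, E. and Lemdani, M. (2006). Asymptotic properties of a nonparametric regression function estimator with randomly truncated data. *Ann. Inst. Statist. Math.* **58**, 357-378.

[11] Robins, J., Li, L., Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections* **2**, 335-421.

[12] Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. *Electron. J. Statist.* **3**, 1305-1321.

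[13] Sekar, C. C. and Deming, W. E. (1949). On a method of estimating birth and death rates and the extent of registration. *J. Amer. Statist. Assoc.* **44**, 101-115.

[14] Shen, Y., Gao, C., Witten, D. and Han, F. (2020). Optimal estimation of variance in nonparametric regression with random design. *Ann. Statist.* **48**, 3589-3618.

[15] Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation.* Springer, New York.

[16] Vakulenko-Lagun, B., Qian, J., Chiou, S. H., Wang, N. and Betensky, R. A. (2022). Nonparametric estimation of the survival distribution under covariate-induced dependent truncation. *Biometrics* **78**, 1390-1401.

[17] Wang, Y., Ying, A. and Xu, R. (2024). Doubly robust estimation under covariate-induced dependent left truncation. *Biometrika* **111**, 789-808.

[18] Wu, Y. and Yang, P. (2019). Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Ann. Statist.* **47**, 857-883.

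## 5 Appendix

The first lemma constructs a shift of $\zeta$ that cannot be seen after weighting by low positive powers of $W$.

**Lemma 5.1** *Let $q\ge1$ be an integer and $\eta_0>0$. There are $\tau\in(0,1]$ and two laws $\pi_0,\pi_1$ for $(\zeta,W)$, on a set of $(q+1)^2$ points of $[-1,1]\times[1,1+\eta_0]$, such that $\pi_0$ is uniform and:*

*(i) $E_{\pi_1}[\varphi(\zeta)W^j]=E_{\pi_0}[\varphi(\zeta)W^j]$ for every function $\varphi$ and $1\le j\le q$;*

*(ii) $E_{\pi_1}(\zeta-\tau)^j=E_{\pi_0}\zeta^j$ for $0\le j\le q$.*

**Proof.** Under $\pi_0$ let $\zeta$ and $W$ be independent, each uniform on $q+1$ points of its interval. Vandermonde matrices are invertible, so there are unique functions $\xi$ and $\chi_\tau$ on these point sets such that

$$E_{\pi_0}[\xi(W)P(W)]=P(0),\qquad E_{\pi_0}[\chi_\tau(\zeta)P(\zeta)]=E_{\pi_0}[P(\zeta+\tau)-P(\zeta)]$$

for all polynomials $P$ of degree at most $q$. As $\tau\to0$, $\chi_\tau\to0$. For small $\tau$, therefore, $\pi_1=\{1+\chi_\tau(\zeta)\xi(W)\}\pi_0$ is nonnegative. It has mass one because $E_{\pi_0}\chi_\tau=0$.

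Part (i) follows from $E_{\pi_0}[\xi(W)W^j]=0$. Since $E_{\pi_0}\xi=1$, we also have $E_{\pi_1}P(\zeta)=E_{\pi_0}P(\zeta+\tau)$, which gives (ii). ■

**Lemma 5.2** *Let $q,\tau,\pi_0,\pi_1$ be as in Lemma 5.1. Let $\mu^0$ be a finite measure, and let $\|\cdot\|$ be the norm of $L_2(\mu^0)$. For $e\in\{0,1\}$, let $\bar P_e$ be the mixture, over $(\zeta,W)\sim\pi_e$, of the Poisson laws with intensity $(1+\phi_e)\mu^0$, where*

$$\phi_e=A(\zeta-e\tau)+\{WB(\zeta)-B_0\}+\Gamma_e(\zeta,W).$$

*Here $A,B,\Gamma_e$ take values in $L_2(\mu^0)$, and $B_0\in L_2(\mu^0)$ is fixed. Assume that each $\phi_e$ is bounded and at least $-1$, and that $\phi_0=0$ at some atom of $\pi_0$. Assume also that $A$ is $C^{q+1}$ on $[-2,2]$ and that, for all arguments,*

$$\|A^{(l)}\|\le\eta_1\eta^{(l-1)_+}\ \ (0\le l\le q+1),\qquad\|WB(\zeta)-B_0\|\le\eta_2,\qquad\|\Gamma_e\|\le\eta_3,$$

*where $\eta_1,\eta_2\le\eta\le1$ and $\eta_3\le1$. Then, with $C_q$ depending only on $q$,*

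$$d_H(\bar P_0,\bar P_1)\le C_q(\eta_1\eta_2+\eta_3+\eta^{q+1}).$$

**Proof.** Let $P^0$ be the Poisson law with intensity $\mu^0$. The Poisson law with intensity $(1+\phi)\mu^0$ has $P^0$-density
$$\mathcal L(\phi)=e^{-\int\phi\,d\mu^0}\prod_i(1+\phi(Z_i)),$$
the product being over the points of the process. Moreover $\int\mathcal L(\phi)\mathcal L(\phi')\,dP^0=e^{\langle\phi,\phi'\rangle}$. The vectors

$$\mathcal E(\phi)=\big(\phi^{\otimes j}/\sqrt{j!}\big)_{j\ge0}\in\bigoplus_{j\ge0}L_2(\mu^0)^{\otimes j}$$

have the same inner products. Because of the atom, $d\bar P_0/dP^0\ge(q+1)^{-2}$. Hence

$$d_H(\bar P_0,\bar P_1)\le(q+1)\,\|E_{\pi_1}\mathcal E(\phi_1)-E_{\pi_0}\mathcal E(\phi_0)\|.$$

For $j\ge l$, the $l$-th derivative of $\phi\mapsto\phi^{\otimes j}$ has norm at most $j^l\|\phi\|^{j-l}$. So each derivative of $\mathcal E$ is bounded on the ball of radius 3, by a constant depending only on its order. The bounds on the first two derivatives give

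$$\mathcal E(\phi_e)=\mathcal E(A(\zeta-e\tau))+\mathcal E(WB(\zeta)-B_0)-\mathcal E(0)+O(\eta_1\eta_2+\eta_3).$$

For $l\ge1$ we have $\|A^{(l)}\|\le\eta^l$. By the chain rule, the $(q+1)$-th derivative of $\mathcal E\circ A$ is $O(\eta^{q+1})$. Taylor's formula and Lemma 5.1(ii) show that the two means of the first term differ by $O(\eta^{q+1})$.

For $j\le q$, $(WB(\zeta)-B_0)^{\otimes j}$ is a polynomial in $W$ of degree at most $q$. Its coefficients are functions of $\zeta$, and its constant term is not random. By Lemma 5.1(i) it has the same mean under $\pi_0$ and $\pi_1$. The components with $j>q$ have total norm $O(\eta^{q+1})$. Combining these bounds proves the lemma. ■

For a bounded random function $\xi$ on an interval, define

$$\mathcal V(\xi)=\sup_{\|\varphi\|\le1}\mathrm{Var}\Big(\int\varphi\,\xi\Big),\qquad\mathcal M(\xi)=\sup_xE\xi^2(x).$$

Both $\mathcal V^{1/2}$ and $\mathcal M^{1/2}$ are seminorms.

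**Lemma 5.3** *(i) If $\xi-E\xi$ is constant on bins of width $1/k'$, then $\mathcal M(\xi)\le\sup|E\xi|^2+k'\mathcal V(\xi)$.*

*(ii) If $\xi$ and $\xi'$ are independent, then $\mathcal M(\xi\xi')\le\mathcal M(\xi)\mathcal M(\xi')$ and*

$$\mathcal V(\xi\xi')\le\mathcal V(\xi)\mathcal M(\xi')+\mathcal V(\xi')\sup|E\xi|^2.$$

**Proof.** For (i), take $\varphi$ to be the normalized indicator of a bin. The first claim of (ii) follows from independence. For the second, condition on $\xi'$ to obtain

$$\mathrm{Var}\Big(\int\varphi\,\xi\xi'\Big)\le\mathcal V(\xi)\,E\|\varphi\xi'\|^2+\mathcal V(\xi')\,\|\varphi E\xi\|^2,$$

and take the supremum over $\|\varphi\|\le1$. ■
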